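# Sharp Data Localization for Multi-Class Robustness against Sparse Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal, Vidal and Sulam showed that if a classifier on $[0,1]^n$ withstands arbitrary changes to $\epsilon$ pixels, then some class places most of its mass on a set of volume at most $C\exp(-\epsilon^2/n)$, where $C$ depends on the classifier. Classical isoperimetry raises the exponent to $2\epsilon^2/n$. We show that the optimal exponent depends on the number of classes, and we determine it. With $K$ classes and $2\epsilon+1\le n/50$, some class localizes on a set of volume at most $\exp\big(-\frac{6(K-1)}{K+1}\frac{\epsilon^2}{n}\big)$, with no classifier-dependent constant. More precisely, the exponent is given by the Cramér rate function of the uniform distribution on $K$ equally spaced points. For three classes this holds for every $\epsilon<n/2$. The exponent is attained asymptotically by a classifier in which each pixel ranks the classes and the Condorcet winner is predicted. The main tool is a transportation inequality for several measures, proved by a coupling that reveals the pixels in two passes.

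## 1 Introduction

Concentration of measure rules out robust classification when the class densities are too flat (Shafahi et al., 2019). Pal, Sulam and Vidal (2023) turned this obstruction into a statement about data: if an $\ell_2$-robust classifier exists, then some class is *localized* on a set of small volume. Pal, Vidal and Sulam (2024, Theorem 2.2) proved the analogue for an adversary who may overwrite $\epsilon$ of the $n$ pixels, with volume bound $C\exp(-\epsilon^2/n)$. Later work has measured localization on image datasets (Malekzadeh Goradel et al., 2026), derived certificates from Gaussian mixture structure (Emmanouilidis et al., 2026), and characterized the robustness of a given classifier (Chu, 2026). We ask how much localization sparse robustness actually forces.

The argument of Pal et al. (2024) applies an inequality of Talagrand (1995) to one decision region and its complement. Sharper inequalities of this two-set kind are known (Marton, 1986; McDiarmid, 1989), including an exact isoperimetric theorem (Harper, 1999). They give the exponent $2\epsilon^2/n$, which is correct for two classes. However, a robust classifier keeps *every pair* of classes apart, and a bound on one region at a time does not fully use this.

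The relevant question is how large $m$ subsets of the cube can be when they are pairwise far apart in Hamming distance. This is an instance of the separation distance of Gromov (1999). Concentration for several sets has been studied through eigenvalues (Gozlan and Herry, 2020), but we know of no earlier determination of the Hamming exponent for any $m\ge3$. The standard coupling proof does not extend, because three distributions need not have a coupling that is optimal for all pairs (see Angel and Spinka, 2019).

Our contributions are as follows.

1. In Section 2 we show that, among any $m$ robustly classified classes, one is localized with constant $1$ and exponent $nI_m\big(\frac{2\epsilon+1}{n}\big)\ge\frac{6(m-1)}{m+1}\frac{\epsilon^2}{n}$, for an explicit function $I_m$. This holds for all $m$ when $2\epsilon+1\le n/50$, and for all $\epsilon<n/2$ when $m\le3$.

2. In Section 3 we show that $I_m$ is optimal. We deduce the limiting best robust accuracy under an exponential bound on the class densities.

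3. In Section 4 we prove the underlying inequality, which bounds the average pairwise Wasserstein distance of $m$ measures in terms of their average relative entropy.

## 2 Robustness on Many Classes implies Stronger Localization

Let $\mathcal X=[0,1]^n$ and $[K]=\{1,\dots,K\}$. A data distribution $p$ on $\mathcal X\times[K]$ has class probabilities $\pi_k>0$ and class conditionals $q_k$. The classes are *balanced* if every $\pi_k$ equals $1/K$. For a Borel classifier $f\colon\mathcal X\to[K]$ and an integer $\epsilon\ge0$, the *safe set* of class $k$ is

$$S_k(f)=\{x\in\mathcal X: f(x')=k\text{ for all }x'\in\mathcal X\text{ with }\|x-x'\|_0\le\epsilon\}.$$

Its complement is a projection of a Borel set, so it is universally measurable. The robust error on class $k$ is $\delta_k=1-q_k(S_k(f))$. The classifier is *$(\epsilon,\delta)$-robust* if its robust risk $\sum_k\pi_k\delta_k$ is at most $\delta$.

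**Definition 2.1** (Localization; Pal et al., 2024). A distribution $q$ on $\mathcal X$ is *$(C,E,\delta)$-localized* if some set $S$ has $q(S)\ge1-\delta$ and $\mathrm{Vol}(S)\le Ce^{-E}$.

For $m\ge2$, let $b_r=\frac{2r-m-1}{m-1}$, $r\in[m]$, be $m$ equally spaced points from $-1$ to $1$. Define

$$\Lambda_m(\lambda)=\log\Big(\frac1m\sum_{r=1}^me^{\lambda b_r}\Big),\qquad I_m(\tau)=\sup_{\lambda\ge0}\{\lambda\tau-\Lambda_m(\lambda)\}.$$

Lemma A.1 shows that $I_2<I_3<\cdots$ on $(0,1)$, and that

$$I_m(\tau)\ge\frac{3(m-1)}{2(m+1)}\,\tau^2. \tag{1}$$

The ratio of the two sides tends to $1$ as $\tau\to0$, uniformly in $m$. Call $(m,\tau)$ *admissible* if $m\in\{2,3\}$ and $0<\tau\le1$, or if $m\ge4$ and $0<\tau\le1/50$.

**Theorem 2.2.** *Let $f$ be $(\epsilon,\delta)$-robust for $p$, and put $\tau=(2\epsilon+1)/n$. Let $2\le m\le K$ with $(m,\tau)$ admissible. Then, for all but at most $m-1$ classes $k$, the conditional $q_k$ is $(1,\,nI_m(\tau),\,\delta_k)$-localized, where $\delta_k\le\delta/\pi_k$.*

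*In particular, if the classes are balanced and $(K,\tau)$ is admissible, then some class conditional is*

$$\Big(1,\ \frac{6(K-1)}{K+1}\cdot\frac{\epsilon^2}{n},\ K\delta\Big)\text{-localized.}$$

We deduce this from a geometric inequality, proved in Section 4. Sets $S_1,\dots,S_m$ are *$d$-separated* if $\|x-y\|_0\ge d$ whenever $x\in S_j$, $y\in S_k$ and $j\ne k$.

**Theorem 2.3.** *Let $d$ be an integer with $(m,d/n)$ admissible. If $S_1,\dots,S_m\subseteq[0,1]^n$ are measurable and $d$-separated, then*

$$\Big(\prod_{k=1}^m\mathrm{Vol}(S_k)\Big)^{1/m}\le\exp\big(-nI_m(d/n)\big).$$

*Proof of Theorem 2.2.* Suppose that $x\in S_j(f)$ and $y\in S_k(f)$ differ in at most $2\epsilon$ pixels. Copying at most $\epsilon$ of these pixels from $y$ into $x$ gives a point $z$ within distance $\epsilon$ of both, so $j=f(z)=k$. Hence the safe sets are $(2\epsilon+1)$-separated. By Theorem 2.3, at most $m-1$ of them have volume greater than $e^{-nI_m(\tau)}$. Each remaining safe set witnesses the claimed localization, and $\pi_k\delta_k\le\delta$ by definition. The last assertion is the case $m=K$ combined with (1). ∎

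**Discussion on Theorem 2.2.**

1. *The earlier theorem follows from the case $m=2$ of Theorem 2.3.* The sets $S_k(f)$ and $\{f\ne k\}$ are $(\epsilon+1)$-separated. So for $\epsilon<n$ and every $k$,
$$\mathrm{Vol}(S_k(f))\cdot\mathrm{Vol}\{f\ne k\}\le e^{-(\epsilon+1)^2/n}.$$
This gives both assertions of Pal et al. (2024, Theorem 2.2), with their constant $C=1/\mathrm{Vol}\{f\ne k\}$. The case $m=2$ is classical. The new content is $m\ge3$.

2. *Isoperimetry for a single region cannot give the result.* Let $\sqrt{n\log K}\ll\epsilon\ll n$. The region where at most $n/2-\sqrt{n\log K}$ pixels exceed $1/2$ has volume below $1/K$, yet its safe set has volume $\exp(-(2+o(1))\epsilon^2/n)$. In place of this coefficient $2$, we obtain $3$ for three classes, $54/11$ for ten classes, and $6$ in the limit of many classes.

3. *A bound with constant $1$ must allow exceptions.* Let $q_1$ be uniform on the cube and $q_2$ the point mass at $0$. Predicting class $2$ exactly when more than $\epsilon$ pixels vanish has robust risk zero, although $q_1$ has no nontrivial localization.

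4. *The factor $K$ in $K\delta$ can be traded against the exponent.* For balanced classes, the $m$ smallest errors $\delta_k$ are at most $K\delta/(K-m+1)$, and one of these $m$ classes is not an exception. Taking $m=\lfloor K/2\rfloor+1$ gives a $(1,nI_m(\tau),2\delta)$-localized class. The coefficient of $\epsilon^2/n$ still tends to $6$ as $K$ grows.

We next show that the exponent cannot be improved.

## 3 Ranked Voting Attains the Localization Exponent

Certified sparse defenses often let groups of pixels vote for one class each (e.g., Hammoudeh and Lowd, 2023). Our extremal classifier uses Condorcet's method instead, with each pixel submitting a full ranking.

**Definition 3.1** (Ranked voting). Divide $[0,1]$ into $m!$ intervals of equal length, labelled by the permutations of $[m]$. Write $\sigma_a$ for the label of the interval containing $a$. Define

$$M_{kj}(x)=\sum_{i=1}^n\mathrm{sign}\big(\sigma_{x_i}(k)-\sigma_{x_i}(j)\big),\qquad V_k=\{x:M_{kj}(x)\ge2\epsilon+1\text{ for all }j\ne k\}.$$

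The classifier $f_{\rm vote}$ predicts the class $k$ with $M_{kj}(x)>0$ for all $j\ne k$ if there is one, and predicts $1$ otherwise.

Each $V_k$ is a finite union of axis-aligned boxes, the geometry used by the Box-NN classifier of Pal et al. (2024).

**Theorem 3.2.** *Let $m\ge2$, $\tau=(2\epsilon+1)/n$ and $s=\sqrt{2\log(2m)/n}$, and assume $\tau+2s\le1$. Then $V_k\subseteq S_k(f_{\rm vote})$ and*

$$\mathrm{Vol}(V_k)\ge\tfrac12\exp\big(-nI_m(\tau+2s)\big)\qquad(k\in[m]).$$

*Consequently, for each $K\ge m$ there is a balanced $K$-class distribution with an $(\epsilon,0)$-robust classifier for which none of $q_1,\dots,q_m$ is $(C,E,\delta')$-localized whenever $\delta'<1$ and*

$$E>nI_m(\tau+2s)+\log\frac{2C}{1-\delta'}.$$

*Proof.* Changing one pixel changes each $M_{kj}$ by at most $2$. This proves the inclusion.

Fix $k$, and consider its normalized Borda score

$$B(x)=\frac1{m-1}\sum_{j\ne k}M_{kj}(x)=\sum_{i=1}^nb_{\sigma_{x_i}(k)}.$$

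Choose $\lambda>0$ with $\Lambda_m'(\lambda)=\tau+s$. Let $\mu$ be the product probability measure with density $e^{\lambda B-n\Lambda_m(\lambda)}$. Under $\mu$, the score $B$ has mean $n(\tau+s)$. By symmetry among the other classes, so does each $M_{kj}$.

Each of these variables is a sum of $n$ independent terms in $[-1,1]$. By Hoeffding's inequality, each of the $m$ events

$$\{M_{kj}<n\tau\}\quad(j\ne k),\qquad\{B>n(\tau+2s)\}$$

has probability at most $e^{-ns^2/2}=1/(2m)$. The set where none occurs lies in $V_k$ and has $\mu$-measure at least $1/2$. On this set the density is at most $e^{n(\lambda(\tau+2s)-\Lambda_m(\lambda))}\le e^{nI_m(\tau+2s)}$. The volume bound follows.

For the last assertion, let $q_k$ be uniform on $V_k$ for $k\le m$. For $k>m$, choose distinct $a_k\in[0,1]$ and let $q_k$ be the point mass at $(a_k,\dots,a_k)$. Predict the least $k>m$ for which more than $\epsilon$ pixels equal $a_k$, and use $f_{\rm vote}$ if there is none. This classifier has robust risk zero. For $k\le m$, any set of $q_k$-measure at least $1-\delta'$ has volume at least $(1-\delta')\mathrm{Vol}(V_k)$. ∎

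Thus Theorem 2.2 is optimal up to a constant factor in the volume and a change of $O(\sqrt{n\log m})$ in $\epsilon$. In particular, for $\sqrt{n\log K}\ll\epsilon\ll n$, the largest exponent that can be guaranteed for some class is

$$(1+o(1))\,\frac{6(K-1)}{K+1}\cdot\frac{\epsilon^2}{n}.$$

By Lemma A.1, this remains true when $K$ grows with $n$.

**Implications for Impossibility Results.** Shafahi et al. (2019) bound robust accuracy in terms of the supremum of a class density. Our two theorems locate the exact exponential thresholds for such bounds. Set $I_1=0$.

**Corollary 3.3.** *Fix $K\ge2$, $\alpha>0$ and $0<\tau<1/50$ (or $0<\tau<1$ if $K\le3$). Let $(2\epsilon_n+1)/n\to\tau$. Let $A_n$ be the supremum of the robust accuracy at strength $\epsilon_n$, over all classifiers and all balanced $K$-class distributions whose class densities are at most $e^{\alpha n}$.*

*If $I_m(\tau)<\alpha<I_{m+1}(\tau)$ with $1\le m<K$, then $A_n\to m/K$. If $\alpha>I_K(\tau)$, then $A_n=1$ for all large $n$.*

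*Proof.* Suppose $m<K$ and $\alpha<I_{m+1}(\tau)$. By Theorem 2.3, all but at most $m$ classes satisfy $q_k(S_k(f))\le e^{n(\alpha-I_{m+1}(\tau)+o(1))}$. Hence $A_n\le m/K+o(1)$.

Suppose $2\le m\le K$ and $\alpha>I_m(\tau)$. Take $q_k$ uniform on $V_k$ for $k\le m$, and uniform on the cube otherwise. By Theorem 3.2 these densities are at most $e^{\alpha n}$ for large $n$, and $f_{\rm vote}$ has robust accuracy $m/K$. For $m=1$, use a constant classifier. ∎

## 4 Volumes of Separated Sets via a Two-Pass Coupling

We now prove Theorem 2.3. We first reduce it to a transportation inequality, and then to a problem about one pixel. Sections 4.2 and 4.3 solve that problem.

### 4.1 Development and Reduction to One Pixel

Let $\Omega$ be a finite set with uniform distribution $u$. Write $D$ for relative entropy and $\mathrm{TV}$ for total variation distance. For distributions on $\Omega^n$, let $W(\mu,\nu)$ be the least expected Hamming distance under a coupling of $\mu$ and $\nu$. For a tuple $\nu=(\nu_1,\dots,\nu_m)$, put

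$$\overline W(\nu)=\binom m2^{-1}\sum_{j<k}W(\nu_j,\nu_k),\qquad\overline D(\nu)=\frac1m\sum_kD(\nu_k\|u^n).$$

We also use $\overline D$ for tuples on $\Omega$. We will repeatedly use the Gibbs variational principle

$$\mathbb E_\nu F-D(\nu\|\mu)\le\log\mathbb E_\mu e^F, \tag{2}$$

in which equality holds when $\nu\propto e^F\mu$.

**Theorem 4.1.** *Let $m\ge2$ and $\lambda\ge0$, with $\lambda\le1/16$ if $m\ge4$. Every $m$-tuple $\nu$ of distributions on $\Omega^n$ satisfies*

$$\lambda\overline W(\nu)\le\overline D(\nu)+n\Lambda_m(\lambda).$$

The passage from such an inequality to separated sets is due to Marton (1986).

*Proof of Theorem 2.3.* We may assume that all volumes are positive and, by inner regularity, that the sets are compact. The $d$-th largest of the numbers $|x_i-y_i|$ is continuous and positive on each $S_j\times S_k$ with $j\ne k$. So, for some integer $L$, it exceeds $1/L$ on all these products.

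Partition $[0,1]$ into a set $\Omega$ of $L$ equal intervals, and let $A_k\subseteq\Omega^n$ consist of the cells meeting $S_k$. The sets $A_k$ are $d$-separated, and $u^n(A_k)\ge\mathrm{Vol}(S_k)$. Let $\nu_k$ be uniform on $A_k$. Then $\overline W(\nu)\ge d$ and $D(\nu_k\|u^n)=-\log u^n(A_k)$. Theorem 4.1 gives

$$\frac1m\sum_k\log\mathrm{Vol}(S_k)\le-\lambda d+n\Lambda_m(\lambda).$$

Now optimize over $\lambda$. When $d/n\le1/50$, the optimum lies in $[0,1/16]$ by Lemma A.1. ∎

To prove Theorem 4.1, one would like to couple all $m$ measures pixel by pixel, optimally for every pair. A standard example shows that this is impossible.

**Example 4.2** (Triangle). Take distinct symbols $a_1,a_2,a_3$, and let $P_k$ be uniform on $\{a_j:j\ne k\}$. The three total variation distances sum to $3/2$. No symbol lies in all three supports, so in every joint coupling at least two pairs disagree.

**Key Intuition.** Coupling each pair separately avoids this loss. But different pairs then condition on different histories, and the constraint linking the $m$ classes disappears. We therefore use two passes. The first reveals partial information about each pixel, with the same law for all classes. The second reveals the rest, with a separate coupling for each pair. The relative entropy divides exactly between the two passes. (Gradually revealing a sample is also the idea behind the localization schemes of Chen and Eldan (2022). Here one revealing process must serve several measures.)

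Fix $\lambda\ge0$. A *splitting* of a tuple $Q=(Q_1,\dots,Q_m)$ of distributions on $\Omega$ is a finite family of tuples $P^y$ of distributions, with weights $w_y>0$, such that

$$Q_k=\sum_yw_yP_k^y\qquad\text{for every }k.$$

The weights necessarily sum to $1$. The *cost* of a tuple $P$ is

$$v(P)=\sup\Big\{\lambda\binom m2^{-1}\sum_{j<k}\mathbb E\,\mathrm{TV}(\hat P_j,\hat P_k)-\frac1m\sum_k\mathbb E\,D(\hat P_k\|P_k)\Big\}. \tag{3}$$

The supremum is over the laws of finitely-valued random distributions $\hat P_k$ with $\mathbb E\hat P_k=P_k$, and over a separate coupling of these laws for each pair $j<k$. The couplings need not come from one joint law. If all $P_k$ are point masses, then $\hat P_k=P_k$, so $v(P)$ is $\lambda$ times the fraction of pairs that disagree. Finally, let

$$\mathcal Q_\lambda=\{\text{distributions }q\text{ on }\Omega:\ e^{-2\lambda}u\le q\le e^{2\lambda}u\}.$$

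**Lemma 4.3** (Two-pass coupling). *Suppose that every $Q\in\mathcal Q_\lambda^m$ has a splitting with*

$$\sum_yw_y\,v(P^y)\le\overline D(Q)+\Lambda_m(\lambda). \tag{4}$$

*Then $\lambda\overline W(\nu)\le\overline D(\nu)+n\Lambda_m(\lambda)$ for every $n$ and every tuple $\nu$ on $\Omega^n$.*

*Proof.* **Smoothing.** We use duality in the manner of Bobkov and Götze (1999). For $j<k$, Kantorovich duality gives a $1$-Lipschitz function $g_{jk}$ with $W(\nu_j,\nu_k)=\mathbb E_{\nu_j}g_{jk}-\mathbb E_{\nu_k}g_{jk}$. Put

$$g_{kj}=-g_{jk},\qquad F_k=\frac2{m-1}\sum_{j\ne k}g_{kj},\qquad\mu_k\propto e^{\lambda F_k}u^n.$$

Then $\frac1m\sum_k\mathbb E_{\nu_k}F_k=\overline W(\nu)$ and $\frac1m\sum_k\mathbb E_{\mu_k}F_k\le\overline W(\mu)$. By (2),

$$\lambda\overline W(\nu)-\overline D(\nu)\le\lambda\overline W(\mu)-\overline D(\mu).$$

It therefore suffices to treat $\mu$. Since $F_k$ is $2$-Lipschitz, the law under $\mu_k$ of any one pixel given all the others lies in $\mathcal Q_\lambda$.

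**First pass.** For each $k$ we construct a law $\mathbb P_k$ of $(X,Y_1,\dots,Y_n)$ with $X\sim\mu_k$. Suppose that $Y_{<i}$ has been constructed, that its law does not depend on $k$, and that its conditional law given $X$ depends only on $X_{<i}$.

Fix a value of $Y_{<i}$ of positive probability, and let $Q_{k,i}$ be the conditional law of $X_i$ under $\mathbb P_k$. It is a mixture of laws of $X_i$ given the other pixels, so it lies in the convex set $\mathcal Q_\lambda$. Choose a splitting $(w_y,P^y)$ of $Q_{\cdot,i}$ satisfying (4), and set

$$\mathbb P_k(Y_i=y\mid X,Y_{<i})=\frac{w_yP^y_k(X_i)}{Q_{k,i}(X_i)}.$$

These probabilities sum to $1$. By Bayes' rule,

$$\mathbb P_k(Y_i=y\mid Y_{<i})=w_y,\qquad\mathbb P_k(X_i=a\mid Y_{<i},Y_i=y)=P_k^y(a).$$

The induction therefore continues, and $Y=(Y_1,\dots,Y_n)$ has the same law for all $k$. Write $w_{(i)}$ and $P_{k,i}$ for the weight and the distributions selected at step $i$. They are functions of $Y_{\le i}$.

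**Dividing the entropy.** Let $\hat P_{k,i}$ be the law of $X_i$ given $(Y,X_{<i})$ under $\mathbb P_k$. Computing $\mathbb P_k(X=x,Y=y)$ in two orders gives

$$\mu_k(x)\prod_i\frac{w_{(i)}P_{k,i}(x_i)}{Q_{k,i}(x_i)}=\prod_iw_{(i)}\cdot\prod_i\hat P_{k,i}(x_i).$$

Hence, $\mathbb P_k$-almost surely,

$$\frac{\mu_k(X)}{u^n(X)}=\prod_i\frac{Q_{k,i}(X_i)}{u(X_i)}\cdot\frac{\hat P_{k,i}(X_i)}{P_{k,i}(X_i)}.$$

Taking logarithms and expectations yields

$$D(\mu_k\|u^n)=\sum_i\mathbb E\,D(Q_{k,i}\|u)+\sum_i\mathbb E\,D(\hat P_{k,i}\|P_{k,i}). \tag{5}$$

**Second pass.** Fix $j<k$. Sample $Y$, and apply Marton's sequential coupling to the two conditional laws of $X$. That is, for $i=1,\dots,n$, draw $(X_i^j,X_i^k)$ from a maximal coupling of $\hat P_{j,i}$ and $\hat P_{k,i}$, evaluated at $(Y,X^j_{<i})$ and $(Y,X^k_{<i})$ respectively. Then $(X^j,Y)\sim\mathbb P_j$ and $(X^k,Y)\sim\mathbb P_k$, so

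$$W(\mu_j,\mu_k)\le\sum_i\mathbb E\,\mathrm{TV}(\hat P_{j,i},\hat P_{k,i}).$$

Given $Y_{\le i}$, the random distribution $\hat P_{k,i}$ has mean $P_{k,i}$. Its conditional law is determined by $\mathbb P_k$, and so is the same for every partner $j$. We may thus apply (3) conditionally on $Y_{\le i}$, obtaining

$$\lambda\overline W(\mu)\le\sum_i\mathbb E\,v(P_{\cdot,i})+\frac1m\sum_{k,i}\mathbb E\,D(\hat P_{k,i}\|P_{k,i}).$$

By (4), $\mathbb E\,v(P_{\cdot,i})\le\mathbb E\,\overline D(Q_{\cdot,i})+\Lambda_m(\lambda)$. Identity (5) finishes the proof. ∎

It remains to construct splittings that satisfy (4).

### 4.2 A Splitting for Any Number of Classes

For small $\lambda$, the distributions $Q_k$ share most of their mass. We reveal the pixel on this shared part and postpone it otherwise. The next lemma controls the cost of postponing, one symbol at a time. For a random variable $Z\ge0$, write $\mathrm{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$.

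**Lemma 4.4.** *Let $0\le\lambda\le1/16$ and $h=\lambda/(m-1)$. Let $0<\rho_1\le\dots\le\rho_m\le e^{4\lambda}\rho_1$, and let $\bar\rho$ be the average of the $\rho_r$. Let $Z_r\ge0$ be finitely-valued random variables with $\mathbb EZ_r=\rho_r-\rho_1$. Then, with an arbitrary coupling for each pair,*

$$h\sum_{r<s}\mathbb E|Z_r-Z_s|-\sum_r\mathrm{Ent}(Z_r)\le\sum_r\rho_r\log\frac{\rho_r}{\bar\rho}+\Lambda_m(\lambda)\sum_r\rho_r.$$

*Proof.* We compare $(\rho_r)$ with a geometric sequence, as in the guessing inequality of Massey (1994). Put

$$t_r=\bar\rho\,e^{\lambda b_r-\Lambda_m(\lambda)},\qquad c_{rs}=\sqrt{t_rt_s}=t_re^{h(s-r)}.$$

Note that $\sum_rt_r=\sum_r\rho_r$.

**Removing the couplings.** Let $T_r=\rho_r+2(Z_r-\mathbb EZ_r)$. For $r<s$ we have $Z_s-Z_r=\frac12(\rho_s-\rho_r)+\frac12(T_s-T_r)$. Using $|x|=x+2(-x)_+$, we get

$$\begin{aligned}\mathbb E|Z_s-Z_r|&\le\rho_s-\rho_r+\mathbb E(T_r-T_s)_+\\&\le\rho_s-\rho_r+\mathbb E(T_r-c_{rs})_++\mathbb E(c_{rs}-T_s)_+.\end{aligned}$$

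Since $h\sum_{r<s}(\rho_s-\rho_r)=\lambda\sum_rb_r\rho_r$, summing gives

$$h\sum_{r<s}\mathbb E|Z_s-Z_r|\le\lambda\sum_rb_r\rho_r+\sum_r\mathbb E\chi_r(T_r), \tag{6}$$

where

$$\chi_r(x)=h\sum_{s>r}(x-c_{rs})_++h\sum_{s<r}(c_{rs}-x)_+.$$

**A pointwise bound.** We claim that for every real $x$ there is $U_r(x)\in[-(r-1)h,(m-r)h]$ with

$$\chi_r(x)\le xU_r(x)-t_r\big(e^{U_r(x)}-1\big). \tag{7}$$

If $x\ge t_r$, only the first sum in $\chi_r$ contributes. Its positive terms are those with $s=r+1,\dots,r+l$ for some $l\ge0$. Take $U_r(x)=lh$ and use $h\sum_{i=1}^le^{ih}\ge e^{lh}-1$.

If $x<t_r$, only the second sum contributes, through $s=r-1,\dots,r-l$ for some $l\ge0$. Take $U_r(x)=-lh$ and use $h\sum_{i=1}^le^{-ih}\le1-e^{-lh}$. This proves (7).

**Taking expectations.** Fix $r$. Let $U=U_r(T_r)$ and $\psi(z)=\log\mathbb Ee^{z(U-\mathbb EU)}$. By (7),

$$\mathbb E\chi_r(T_r)\le2\,\mathbb E[(U-\mathbb EU)Z_r]+\big(\rho_r\mathbb EU-t_r\mathbb Ee^U+t_r\big).$$

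The first term is at most $\mathrm{Ent}(Z_r)+(\rho_r-\rho_1)\psi(2)$. This is (2) for the density $Z_r/\mathbb EZ_r$, and it is trivial if $\mathbb EZ_r=0$. For the second term, use $\mathbb EU=\log\mathbb Ee^U-\psi(1)$ together with

$$\rho_r\log y-t_ry\le\rho_r\log(\rho_r/t_r)-\rho_r\qquad(y>0).$$

We obtain

$$\mathbb E\chi_r(T_r)\le\mathrm{Ent}(Z_r)+\rho_r\log\frac{\rho_r}{t_r}-\rho_r+t_r+\big[(\rho_r-\rho_1)\psi(2)-\rho_r\psi(1)\big]. \tag{8}$$

We show that the bracket is nonpositive. The variable $U$ lies in an interval of length $\lambda$. The derivatives $\psi''$ and $\psi'''$ are its second and third central moments under a tilted law, so $|\psi'''|\le\lambda\psi''$. Hence $\psi''(2z)\le e^\lambda\psi''(z)$ for $0\le z\le1$. As $\psi(0)=\psi'(0)=0$,

$$0\le\psi(2)=4\int_0^1(1-z)\psi''(2z)\,dz\le4e^\lambda\psi(1).$$

Also $\rho_r-\rho_1\le(1-e^{-4\lambda})\rho_r$, and

$$4e^\lambda(1-e^{-4\lambda})\le4e^{1/16}(1-e^{-1/4})<0.95.$$

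So the bracket may be dropped. Sum (8) over $r$ and substitute into (6). The lemma follows from $\sum_rt_r=\sum_r\rho_r$ and $\log t_r=\log\bar\rho+\lambda b_r-\Lambda_m(\lambda)$. ∎

*Proof of Theorem 4.1 for $\lambda\le1/16$.* Let $Q\in\mathcal Q_\lambda^m$. Put $c(a)=\min_kQ_k(a)$ and $\eta=1-\sum_ac(a)$. For each $a$, give weight $c(a)$ to the tuple in which every distribution is the point mass at $a$. These tuples have cost zero. If $\eta=0$, then (4) holds because its right side is nonnegative. Otherwise, give weight $\eta$ to the tuple $P_k^*=(Q_k-c)/\eta$.

Given random distributions $\hat P_k$ as in (3) for $P^*$, set $Z_k(a)=\eta\hat P_k(a)$. Then $\mathbb EZ_k(a)=Q_k(a)-c(a)$, and $m\eta$ times the expression in (3) equals

$$\sum_a\Big(h\sum_{j<k}\mathbb E|Z_j(a)-Z_k(a)|-\sum_k\mathrm{Ent}(Z_k(a))\Big).$$

For each $a$, apply Lemma 4.4 to the numbers $Q_k(a)$ in increasing order. Their ratios are at most $e^{4\lambda}$, as required. With $\bar Q=\frac1m\sum_kQ_k$, this gives

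$$\eta\,v(P^*)\le\frac1m\sum_kD(Q_k\|\bar Q)+\Lambda_m(\lambda)=\overline D(Q)-D(\bar Q\|u)+\Lambda_m(\lambda).$$

Hence (4) holds, and Lemma 4.3 applies. ∎

### 4.3 Splittings for Two and Three Classes at Every Attack Strength

*Proof of Theorem 4.1 for $m\le3$ and all $\lambda\ge0$.* Let $Q_{(1)}(a)\le\dots\le Q_{(m)}(a)$ be the sorted values $Q_k(a)$. For any reals $\beta_1,\dots,\beta_m$,

$$\frac1m\sum_a\sum_r\beta_rQ_{(r)}(a)\le\overline D(Q)+\log\Big(\frac1m\sum_re^{\beta_r}\Big). \tag{9}$$

This is (2) for the distribution $Q_{(r)}(a)/m$ on $[m]\times\Omega$, relative to the uniform distribution.

For $m=2$, a maximal coupling splits $Q$ into point masses with total cost $\lambda\mathrm{TV}(Q_1,Q_2)$. Then (9) with $\beta=(-\lambda,\lambda)$ gives (4). From now on let $m=3$.

**The cost of a triangle.** Let $P$ be as in Example 4.2. In (3), write the two masses of $\hat P_k$ as $\frac12\pm\zeta_k$. If $\{j,k,l\}=\{1,2,3\}$, the supports of $P_j$ and $P_k$ share only $a_l$. Both $\hat P_j(a_l)$ and $\hat P_k(a_l)$ have mean $1/2$, so

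$$\begin{aligned}\mathbb E\,\mathrm{TV}(\hat P_j,\hat P_k)&=1-\mathbb E\min\{\hat P_j(a_l),\hat P_k(a_l)\}\\&=\tfrac12+\tfrac12\mathbb E|\hat P_j(a_l)-\hat P_k(a_l)|\le\tfrac12+\tfrac12\big(\mathbb E|\zeta_j|+\mathbb E|\zeta_k|\big).\end{aligned}$$

By (2), $\lambda|\zeta_k|-D(\hat P_k\|P_k)\le\log\cosh(\lambda/2)$. Therefore $v(P)\le\lambda/2+\log\cosh(\lambda/2)$.

Alternatively, we can split the triangle into point masses. Choose $l$ uniformly, give $a_l$ to both classes other than $l$, and give class $l$ a sample from $P_l$. The marginals are correct, and the cost is $2\lambda/3$. Using the better of the two options, a triangle costs at most $(\lambda+\gamma)/2$, where

$$\gamma=\min\{2\log\cosh(\lambda/2),\ \lambda/3\}.$$

**Splitting a general triple.** Define nonnegative measures on $\Omega$ by

$$c=\min_kQ_k,\qquad s_k=\Big(Q_k-\max_{j\ne k}Q_j\Big)_+,\qquad t_k=\Big(\min_{j\ne k}Q_j-Q_k\Big)_+.$$

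Then $Q_k=c+s_k+\sum_{j\ne k}t_j$. Write $|\cdot|$ for total mass. Since each $Q_k$ has mass $1$, the number $\Delta=|t_k|-|s_k|$ does not depend on $k$. Moreover,

$$\sum_k(|s_k|+|t_k|)=\sum_a\big(Q_{(3)}-Q_{(1)}\big)(a),\qquad3\Delta=\sum_a\big(2Q_{(2)}-Q_{(1)}-Q_{(3)}\big)(a). \tag{10}$$

Form the following mixture. Samples are drawn independently from the normalized measures, and items of weight zero are omitted.

- With weight $|c|$, give all classes the same sample from $c$.
- For each $k$, with weight $\min\{|s_k|,|t_k|\}$, give class $k$ a sample from $s_k$, and give the other two classes the same sample from $t_k$.
- If $\Delta<0$, with weight $-\Delta$, give each class $k$ a sample from $s_k$.
- If $\Delta>0$, with weight $2\Delta$, draw $a_k$ from $t_k$ for each $k$ and use the triangle on $a_1,a_2,a_3$. These symbols are distinct because the $t_k$ have disjoint supports.

In total, class $k$ receives $c+s_k+\sum_{j\ne k}t_j=Q_k$, so this is a splitting. Per unit weight, the four items cost at most $0$, $2\lambda/3$, $\lambda$ and $(\lambda+\gamma)/2$. The total cost is therefore at most

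$$\frac\lambda3\sum_k(|s_k|+|t_k|)+\gamma\Delta_+.$$

If $\Delta\le0$, then (10) and (9) with $\beta=(-\lambda,0,\lambda)$ give (4).

If $\Delta>0$, use $\beta=(-\lambda-\gamma,\,2\gamma,\,\lambda-\gamma)$ instead. With $z=e^\gamma\ge1$, condition (4) follows once $z^2+2z^{-1}\cosh\lambda\le1+2\cosh\lambda$. The left side minus the right side is $(z-1)(z+1-2z^{-1}\cosh\lambda)$. It thus suffices to show

$$z^2+z\le2\cosh\lambda.$$

Put $x=\cosh^2(\lambda/2)\ge1$ and $y=e^{\lambda/3}$, so that $z=\min\{x,y\}$ and $2\cosh\lambda=4x-2$.

- If $x\le2$, then $z^2+z\le x^2+x\le4x-2$, because $(x-1)(x-2)\le0$.
- If $x>2$, then $e^\lambda>5$, so $y>1.7$ and $y+1\le y^2$. Hence $z^2+z\le y^2+y\le y^3\le2\cosh\lambda$.

This proves (4) in all cases, and Lemma 4.3 completes the proof. ∎

## 5 Conclusion, Limitations and Future Work

Sparse robustness on $m$ classes forces localization at the rate $I_m$, and ranked voting shows that no larger rate is forced. For $\sqrt{n\log K}\ll\epsilon\ll n$, the optimal coefficient of $\epsilon^2/n$ is $6(K-1)/(K+1)$.

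Two ranges remain open. First, for $m\ge4$ we prove the sharp bound only when $2\epsilon+1\le n/50$, which allows attacks on about one percent of the pixels. For larger attacks, our results place the optimal rate between $I_3$ and $I_m$. This still strictly improves on the two-set rate $I_2$, and we conjecture that $I_m$ is the answer. Second, when $\epsilon=O(\sqrt{n\log K})$, our upper and lower bounds do not match, and isoperimetry for a single region can be stronger than Theorem 2.2.

Finally, these results concern the existence of robust classifiers. They do not give a method for learning one from data.

## A Auxiliary Lemma and Proof

Let $b$ be uniform on $\{b_1,\dots,b_m\}$. It is symmetric, with variance $\kappa_m=\frac{m+1}{3(m-1)}\ge\frac13$. The derivative $\Lambda_m'$ increases from $0$ to $1$ on $[0,\infty)$. Hence, for $0<\tau<1$, the supremum defining $I_m(\tau)$ is attained at the unique $\lambda>0$ with $\Lambda_m'(\lambda)=\tau$, and $I_m$ is continuous at $\tau$.

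**Lemma A.1** (Properties of the rate function).

1. *$I_m(\tau)\ge\tau^2/(2\kappa_m)$ for all $\tau\ge0$.*
2. *If $0<\tau\le1/50$, the maximizing $\lambda$ is at most $1/16$.*
3. *If $0<\tau\le1/10$, then $I_m(\tau)\le\cosh(4\tau)\,\tau^2/(2\kappa_m)$.*
4. *If $0<\tau<1$, then $I_m(\tau)<I_{m+1}(\tau)$.*

*Proof.*

1. With $x=\lambda/(m-1)$, we have $e^{\Lambda_m(\lambda)}=\frac{\sinh mx}{m\sinh x}$. The function $g(x)=\frac{x^2}6-\log\frac{\sinh x}x$ is nondecreasing for $x>0$, since $\coth x-1/x\le x/3$. Thus
$$\Lambda_m(\lambda)=\frac{(m^2-1)x^2}{6}-g(mx)+g(x)\le\frac{\kappa_m\lambda^2}{2}.$$
Take $\lambda=\tau/\kappa_m$.

2. By symmetry and $|b|\le1$,
$$\Lambda_m'(\lambda)=\frac{\mathbb E[b\sinh\lambda b]}{\mathbb E\cosh\lambda b}\ge\frac{\kappa_m\lambda}{\cosh\lambda}. \tag{11}$$
So $\Lambda_m'(1/16)\ge\frac1{48\cosh(1/16)}>\frac1{50}$.

3. Since $\cosh(0.4)<4/3$, inequality (11) gives $\Lambda_m'(4\tau)\ge\tau$. The maximizer is therefore at most $4\tau$. For $\lambda\le4\tau$, integrating (11) gives $\Lambda_m(\lambda)\ge\frac{\kappa_m\lambda^2}{2\cosh4\tau}$. Maximizing the resulting quadratic proves the claim.

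4. Choose $r$ uniformly from $\{0,\dots,m\}$. Let $r'=r-1$ with probability $r/m$, and $r'=r$ otherwise. Then $r'$ is uniform on $\{0,\dots,m-1\}$, and $\mathbb E\big[\frac{r'}{m-1}\mid r\big]=\frac rm$. Since $r'$ is not determined by $r$, strict Jensen's inequality gives $\Lambda_{m+1}(\lambda)<\Lambda_m(\lambda)$ for $\lambda>0$. Evaluate this at the maximizer for $I_m(\tau)$. ∎
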